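\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{array,booktabs}
\usepackage[square,sort&compress,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{psketch}{\par\noindent\emph{Proof sketch.}}{\hfill$\square$\par\medskip}

\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bF}{\mathbf F}
\newcommand{\cB}{\mathcal B}
\newcommand{\tu}{\widetilde u}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\tL}{\widetilde L}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Totals, Deviations, and Welfare:\\ A Short Proof of the Mandal--Nath Theorem\\ on Advertising Contests}
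\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mandal and Nath consider $m\ge2$ firms with equal budgets that advertise on a social network. The attention available at a consumer is a power $\eta\in(0,1)$ of the money spent there, up to a constant factor, and is shared in proportion to spending. Each firm pays a prescribed per-unit charge, which is divided equally among its rivals, and must respect a positive spending floor set below an explicit threshold. Their main theorem says that projected gradient dynamics with a prescribed step size then converge geometrically to the only pure Nash equilibrium, which is symmetric and maximizes every $p$-mean welfare with $p\le1$. We give a short, self-contained proof of the whole theorem, with the same threshold and step size. It rests on one identity: a firm's marginal utility is a fixed multiple of the planner's, minus a positive multiple of the firm's deviation from average spending. The proof needs no Lagrange multipliers, no existence theorem for equilibria, and no estimate on the Jacobian of the game. It also permits a larger step size, for which the iteration bound is linear in the condition number instead of quadratic.
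\end{abstract}

\section{Introduction}
\label{sec:intro}

An advertising platform turns money into attention. When several firms court the same users, some of the attention that one firm buys comes at the expense of the others, and the firms together may spend more than is good for them. Since the platform sets the rule by which attention is shared, it can try to remove this waste.

\citet{MN} show how to do so when budgets are equal. They combine a sharing rule, which they call the Power RCSF (power-scaled ratio contest success function), with a budget-balanced charge and a small floor on spending. Their main result, Theorem~4 of \cite{MN}, states that the firms' adjustment process converges, that the equilibrium is unique and symmetric, and that it is socially optimal. Each of the three conclusions has its own chain of supporting results, and this leads us to ask:
\begin{quote}
\emph{is there one property of the mechanism from which convergence, uniqueness, and optimality can all be read off?}
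\end{quote}
There is, and it appears on writing each firm's spending at a consumer as the average over firms plus a deviation. A firm's marginal utility then has two parts. One moves total spending in the direction that the planner prefers, and the other moves the firm toward the average.

\subsection{Our Contributions}

We reprove Theorem~4 of \cite{MN} under its original hypotheses: equal budgets, the Power RCSF, the prescribed charge and rebate, and a floor below their threshold. We first write down the candidate profile $\bb^\star$ (Lemma~\ref{lem:candidate}). We then use the splitting just described to show that, whenever every consumer receives some spending, the vector $\bF$ of marginal utilities satisfies
\[
\bF(\bb)-\bF(\bb^\star)=-A\,(\bb-\bb^\star)
\]
for a \emph{symmetric} positive definite matrix $A$ depending on $\bb$ (Lemma~\ref{lem:secant}). The matrix comes already diagonalized. Its positivity gives uniqueness, with or without the floor, and its eigenvalues give the rate of convergence with the floor (Theorem~\ref{thm:main}). Symmetry needs no separate argument, because $\bb^\star$ is symmetric by construction. A larger step size, covered by the same proof, removes the square from the condition number in the iteration bound. Table~\ref{tab:compare} compares the two proofs. We assume no result of \cite{MN}.

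\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{3.3cm}>{\raggedright\arraybackslash}p{7.6cm}>{\raggedright\arraybackslash}p{4.2cm}@{}}
\toprule
\textbf{Guarantee} & \textbf{Argument in \cite{MN} (their numbering)} & \textbf{Argument here}\\
\midrule
The optimum is an equilibrium
& Proportional marginal returns and a matching of two KKT systems (Lemma~5, Propositions~2 and~4)
& Identity \eqref{eq:split} at $\bb^\star$\\
Uniqueness and symmetry
& Case analysis on multipliers and an intermediate value argument (Lemma~6), then adapted to the floor
& $A$ is positive definite\\
Convergence
& Spectral bounds for a non-symmetric Jacobian, decay of the corrected gradient, and a Cauchy sequence argument (Lemmas~1, 2, 8, Theorem~2)
& $\|I-\gamma A\|\le1-\gamma\lambda$\\
All $p\le1$
& Power mean inequality
& The same\\
\bottomrule
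\end{tabular}
\caption{How each guarantee is obtained in the two proofs.}
\label{tab:compare}
\end{table}

\section{Related Work}
\label{sec:related}

\paragraph{Contest design for advertising.}
The model, the mechanism, and the theorem are due to \citet{MN}, who build on the awareness dynamics of \citet{BOY}. We know of no other proof of the theorem. We keep three ideas from \cite{MN}: the closed form of the equilibrium, the fact that total utility depends only on per-consumer totals, and the use of the power mean inequality to pass from $p=1$ to all $p\le1$.

\paragraph{Cournot competition and proportional sharing.}
The game is a Cournot oligopoly on several markets with iso-elastic demand. Summing the firms' first-order conditions to get a condition on the total is classical; see \citet{BV}. Correcting proportional sharing by a coefficient tied to the elasticity of output goes back to \citet{Sen}. The work closest to ours in method is that of \citet{ZG} on multi-market oligopolies with equal capacities. They prove stability of continuous-time gradient adjustment by tracking a potential of the aggregate strategy together with a term that measures asymmetry. We separate totals from asymmetry in the same spirit, and turn the separation into a matrix identity that controls a discrete projected step.

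\paragraph{Dynamics in concave games.}
Proving uniqueness by adding two first-order conditions is the method of \citet{Rosen}, and projected gradient steps are known to contract for strongly monotone Lipschitz operators \citep{FP}. Quoting these results would shorten \cite{MN}, but strong monotonicity and the Lipschitz bound would still have to be verified, which is the Jacobian estimate of their Lemma~8. We avoid it by comparing profiles only with the solution. That idea underlies variational stability \citep{MZ} and the quasi-strong monotonicity and star-cocoercivity conditions used by \citet{BGBL}. Our last step, bounding $\|I-\gamma A\|$ for a symmetric $A$, is the textbook analysis of gradient descent \citep{Polyak}. Recently, \citet{Ghosh} proved convergence results for many contests and Cournot games. Those results concern continuous motion toward exact best responses, which is a different process from the one studied here.

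\section{Preliminaries}
\label{sec:model}

\subsection{Firms, Utilities, and the Floor}

Firms are indexed by $r,s\in\{1,\dots,m\}$ with $m\ge2$, and consumers by $i,j\in\{1,\dots,n\}$. Consumer $i$ has a weight $M_i>0$. In \cite{MN}, $M_i$ is the $i$th column sum of $(1-\alpha)\sum_{k\ge0}(\alpha\mathscr E)^k$ for a row-stochastic influence matrix $\mathscr E$ and $\alpha\in(0,1)$, so $M_i\ge1-\alpha$. Only positivity matters below.

Firm $s$ spends $b_{s,i}$ on consumer $i$ out of a budget $C>0$. We write $\bb_s=(b_{s,i})_i$, $\bb=(\bb_s)_s\in\mathbb R^{mn}$, and $B_i=\sum_sb_{s,i}$. The \emph{unrestricted game} and the \emph{floored game} with floor $\varepsilon>0$ are played on
\[
\cB=\Bigl\{\bb\ge\mathbf 0:\ \sum_ib_{s,i}\le C\ \ \forall s\Bigr\}
\qquad\text{and}\qquad
\cB^\varepsilon=\{\bb\in\cB:\ b_{s,i}\ge\varepsilon\ \ \forall s,i\}.
\]
Both are products of compact convex strategy sets, one for each firm.

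\begin{definition}[Power RCSF with charge and rebate \citep{MN}]
\label{def:game}
Fix $\eta\in(0,1)$ and $0<\kappa\le(mC)^{-\eta}$. Firm $s$ captures the share $h_{s,i}(\bb)=\kappa\,b_{s,i}B_i^{\eta-1}$ of consumer $i$'s attention, with $h_{s,i}(\bb)=0$ if $B_i=0$. Its utility is
\begin{equation}
\label{eq:utility}
\tu_s(\bb)=\sum_iM_ih_{s,i}(\bb)-(1+\tau)\sum_ib_{s,i}+\frac{\tau}{m-1}\sum_{r\ne s}\sum_ib_{r,i},
\end{equation}
where the last term is the rebate and the charge is $\tau=(m-1)(1-\eta)/(m\eta)$. Equivalently,
\begin{equation}
\label{eq:tau}
(1+\tau)\,m\eta=m+\eta-1 .
\end{equation}
\end{definition}

With $\theta=1/(1-\eta)$, the threshold for the floor in \cite{MN} is
\begin{equation}
\label{eq:epsbar}
\bar\varepsilon=\min\Biggl\{\biggl(\frac{\kappa m^{\eta-2}(m+\eta-1)\min_iM_i}{1+\tau}\biggr)^{\theta},\ \ C\,\frac{\min_iM_i^\theta}{\sum_jM_j^\theta}\Biggr\}.
\end{equation}

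\subsection{Best Response Dynamics}
\label{sec:brd}

When every $B_i$ is positive, let $F_{s,i}(\bb)=\partial\tu_s(\bb)/\partial b_{s,i}$, $\bF_s=(F_{s,i})_i$, and $\bF=(\bF_s)_s$. Norms are Euclidean. The process called \emph{best response dynamics} (BRD) in \cite[Algorithm~1]{MN} starts from any $\bb(0)\in\cB^\varepsilon$ and, for a step size $\gamma>0$, sets
\[
\bb(k+1)=\bb(k)+\gamma\,\bg(k),\qquad \bg(k)=\bF(\bb(k))+\boldsymbol\mu(k).
\]
Here $\bg(k)$ is the \emph{corrected gradient}, and each $\boldsymbol\mu_s(k)$ is the shortest vector that makes firm $s$'s new allocation feasible. The shortest correction leads to the nearest feasible point, so
\[
\bb(k+1)=\Pi\bigl(\bb(k)+\gamma\bF(\bb(k))\bigr),
\]
where $\Pi$ is the projection onto $\cB^\varepsilon$. We use two standard facts about projection onto a non-empty closed convex set \citep[Prop.~2.1.3]{Bertsekas}. The map $\Pi$ is $1$-Lipschitz. Also, $\Pi(\mathbf x+\mathbf v)=\mathbf x$ if $\mathbf x$ is in the set and $\langle\mathbf v,\mathbf y-\mathbf x\rangle\le0$ for all $\mathbf y$ in the set.

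The rates are expressed through the positive decreasing functions $w_i$ and the constants
\[
w_i(B)=\kappa(1-\eta)M_iB^{\eta-2},\qquad \lambda=\min_iw_i(mC),\qquad L=m\max_iw_i(m\varepsilon).
\]
In this notation the constants of \cite{MN} are
\[
\tl=\chi\lambda,\qquad \tL=2L,\qquad\text{where}\quad \chi=\tfrac12\Bigl[m+\eta-\sqrt{m(m-2\eta+\eta^2)}\Bigr].
\]
Since $0<2\eta-\eta^2<1$, the square root lies between $m-1$ and $m$, so $0<\chi<1$. For $\varepsilon\le C$ we therefore have
\begin{equation}
\label{eq:order}
0<\tl<\lambda<L<\tL .
\end{equation}

\subsection{Equilibrium and Welfare}

A \emph{Nash equilibrium} (NE) of either game is a pure profile at which no firm gains from a feasible change of its own allocation. Let $\cB_{\ge0}$ be the set of profiles in $\cB$ at which all utilities are non-negative. For $p\le1$, the \emph{$p$-mean welfare} on $\cB_{\ge0}$ is
\[
W_p(\bb)=\Bigl(\frac1m\sum_s\tu_s(\bb)^p\Bigr)^{1/p}.
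\]
This is read as the geometric mean if $p=0$, and as $0$ if $p<0$ and some utility vanishes. The power mean inequality says that $W_p\le W_1$. The \emph{Price of Anarchy} (PoA) is the maximum of $W_p$ divided by its least value at an NE.

Charges and rebates cancel when \eqref{eq:utility} is summed over firms, so on all of $\cB$,
\begin{equation}
\label{eq:total}
\sum_s\tu_s(\bb)=\sum_i\phi_i(B_i),\qquad\text{where}\quad \phi_i(B)=\kappa M_iB^\eta-B .
\end{equation}
Each $\phi_i$ is concave on $[0,\infty)$, and $\phi_i''=-\eta w_i$ on $(0,\infty)$.

\section{First Step: the Candidate Profile}
\label{sec:candidate}

By \eqref{eq:total}, the planner would like the marginal values $\phi_i'(B_i)$ to be equal across consumers, which calls for spending proportional to $M_i^\theta$. Spending should grow until the marginal value reaches zero or the money runs out. We therefore define the symmetric profile $\bb^\star$ by
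\begin{equation}
\label{eq:candidate}
b^\star_{s,i}=t_i:=\sigma M_i^\theta,\qquad \sigma:=\min\Bigl\{\frac{(\kappa\eta)^\theta}{m},\ \frac{C}{\sum_jM_j^\theta}\Bigr\}.
\end{equation}

\begin{lemma}[The candidate equalizes marginal values]
\label{lem:candidate}
We have $\bb^\star\in\cB$ and $\min_it_i=\bar\varepsilon$. The number $\nu:=\phi_i'(mt_i)$ is non-negative and does not depend on $i$, and
\begin{equation}
\label{eq:slack}
\nu\sum_i(b_{s,i}-t_i)\le0\qquad\text{for every }\bb\in\cB\text{ and every firm }s.
\end{equation}
\end{lemma}

\begin{psketch}
Substitute \eqref{eq:candidate}. Either $\nu=0$, or $\nu>0$ and $\sum_it_i=C$. The full computation is in Appendix~\ref{app:candidate}.
\end{psketch}

\section{Second Step: Splitting the Marginal Utilities}
\label{sec:split}

We next compare a firm's incentives with the planner's at an arbitrary profile with positive totals. Differentiating \eqref{eq:utility} gives
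\[
F_{s,i}(\bb)=\kappa M_iB_i^{\eta-1}-w_i(B_i)\,b_{s,i}-(1+\tau).
\]
Write $b_{s,i}=B_i/m+(b_{s,i}-B_i/m)$. By \eqref{eq:tau},
\[
\kappa M_iB_i^{\eta-1}-w_i(B_i)\frac{B_i}{m}=\frac{m+\eta-1}{m}\,\kappa M_iB_i^{\eta-1}=(1+\tau)\,\kappa\eta M_iB_i^{\eta-1}.
\]
Since $\phi_i'(B)=\kappa\eta M_iB^{\eta-1}-1$, we obtain the identity on which the paper rests:
\begin{equation}
\label{eq:split}
\boxed{\;F_{s,i}(\bb)=(1+\tau)\,\phi_i'(B_i)-w_i(B_i)\Bigl(b_{s,i}-\frac{B_i}{m}\Bigr).\;}
\end{equation}
The first term is the same for all firms, and the second sums to zero over firms. The two terms thus act in orthogonal directions, which gives the following lemma.

\begin{lemma}[A symmetric secant matrix]
\label{lem:secant}
For each $\bb\in\cB$ with all $B_i>0$, there is a symmetric positive definite matrix $A$, depending on $\bb$, such that
\[
\bF(\bb)-\bF(\bb^\star)=-A\,(\bb-\bb^\star).
\]
If $\bb,\bb^\star\in\cB^\varepsilon$, then the eigenvalues of $A$ lie in $[\lambda,L]$.
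\end{lemma}

\begin{psketch}
Apply the mean value theorem to $\phi_i'$ in \eqref{eq:split}. At consumer $i$, the matrix multiplies the mean of $\bb-\bb^\star$ by $(m+\eta-1)w_i(\xi_i)$, for some $\xi_i$ between $B_i$ and $mt_i$, and multiplies the deviations from the mean by $w_i(B_i)$. The full proof is in Appendix~\ref{app:secant}.
\end{psketch}

\begin{remark}[The secant is simpler than the Jacobian]
For $r\ne s$ we have $\partial F_{s,i}/\partial b_{r,i}=-w_i(B_i)-w_i'(B_i)b_{s,i}$, so the Jacobian of $\bF$ is not symmetric when firms spend different amounts. Lemma~\ref{lem:secant} escapes this because one end of the secant is a symmetric profile, where the second term of \eqref{eq:split} vanishes. As a result, $w_i$ is never differentiated.
\end{remark}

\section{Convergence and Welfare Optimality from One Identity}
\label{sec:main}

The following statement contains Theorem~4 of \cite{MN}, which treats the step size $\gamma=\tl/\tL^2$.

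\begin{theorem}[Welfare-optimal NE under the Power RCSF]
\label{thm:main}
Let $m\ge2$ firms with a common budget $C$ have the utilities of Definition~\ref{def:game}, let $0<\varepsilon<\bar\varepsilon$, and let $\bb^\star$ be the profile \eqref{eq:candidate}.
\begin{enumerate}
\item[\textup{(a)}] \emph{Convergence.} For every $\gamma\in(0,1/L]$ and $\bb(0)\in\cB^\varepsilon$, BRD on $\cB^\varepsilon$ satisfy
\[
\|\bb(k)-\bb^\star\|\le(1-\gamma\lambda)^k\|\bb(0)-\bb^\star\|,
\qquad
\|\bg(k)\|\le\frac{2}{\gamma\lambda}(1-\gamma\lambda)^k\|\bg(0)\|.
\]
The step size $\gamma=\tl/\tL^2$ is in this range and, as $\zeta\to0$, gives $\|\bg(k)\|<\zeta$ after $O\bigl((\tL/\tl)^2\log(1/\zeta)\bigr)$ iterations. With $\gamma=1/L$, $O\bigl((\tL/\tl)\log(1/\zeta)\bigr)$ iterations suffice.
\item[\textup{(b)}] \emph{Uniqueness and symmetry.} The symmetric profile $\bb^\star$ is the unique NE of the floored game and the unique NE of the unrestricted game. Every firm has $\tu_s(\bb^\star)>0$, so $\bb^\star\in\cB_{\ge0}$.
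\item[\textup{(c)}] \emph{Welfare optimality.} For every $p\le1$, the profile $\bb^\star$ maximizes $W_p$ over $\cB_{\ge0}$ and over $\cB_{\ge0}\cap\cB^\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:candidate}, $\bb^\star\in\cB^\varepsilon$. By \eqref{eq:split}, every coordinate of $\bF(\bb^\star)$ equals $(1+\tau)\nu$, so \eqref{eq:slack} gives
\begin{equation}
\label{eq:vi}
\langle\bF_s(\bb^\star),\,\bb_s-\bb_s^\star\rangle\le0\qquad\text{for every }\bb\in\cB\text{ and every firm }s.
\end{equation}

\noindent\textbf{(a)} Summing \eqref{eq:vi} over $s$ shows that $\Pi(\bb^\star+\gamma\bF(\bb^\star))=\bb^\star$. Put $d_k=\|\bb(k)-\bb^\star\|$, and let $A$ be the matrix of Lemma~\ref{lem:secant} at $\bb(k)$. The matrix $I-\gamma A$ is symmetric with eigenvalues in $[0,1-\gamma\lambda]$. As $\Pi$ is $1$-Lipschitz,
\[
d_{k+1}\le\bigl\|\bb(k)-\bb^\star+\gamma\bigl(\bF(\bb(k))-\bF(\bb^\star)\bigr)\bigr\|
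=\|(I-\gamma A)(\bb(k)-\bb^\star)\|\le(1-\gamma\lambda)\,d_k .
\]
This is the first bound. Since $\gamma\bg(k)=\bb(k+1)-\bb(k)$, the triangle inequality gives $\gamma\|\bg(k)\|\le2d_k$ and $\gamma\|\bg(0)\|\ge d_0-d_1\ge\gamma\lambda d_0$, and the second bound follows. Thus either $\bg(0)=\mathbf 0$ and the process is constant, or $\|\bg(k)\|<\zeta$ whenever
\[
k>\frac1{\gamma\lambda}\log\frac{2\|\bg(0)\|}{\gamma\lambda\,\zeta}.
\]
By \eqref{eq:order}, the choice $\gamma=\tl/\tL^2$ has $\gamma<1/L$ and $1/(\gamma\lambda)<(\tL/\tl)^2$, and the choice $\gamma=1/L$ has $1/(\gamma\lambda)<\tL/\tl$.

\medskip
\noindent\textbf{(b)} If the rivals of firm $s$ spend a total of $y=(m-1)t_i>0$ on consumer $i$ and the firm spends $x\ge0$, its share is $\kappa$ times
\[
x(x+y)^{\eta-1}=(x+y)^\eta-y\,(x+y)^{\eta-1}.
\]
This is a concave function of $x$ minus a convex one. So $\tu_s(\cdot,\bb^\star_{-s})$ is concave, and by \eqref{eq:vi} it is maximized at $\bb^\star_s$. Hence $\bb^\star$ is an NE of both games.

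Now let $\bb$ be any NE of either game. For $\delta\in(0,1]$, firm $s$ can deviate to $\bb_s+\delta(\bb^\star_s-\bb_s)$. As $\delta\to0$, its gain is
\[
\delta^\eta\sum_{i:\,B_i=0}\kappa M_it_i^\eta+O(\delta),
\]
because all the other terms of \eqref{eq:utility} are differentiable in $\delta$ at $0$. The gain cannot be positive and $\eta<1$, so no $B_i$ is zero. The gain is then $\delta\langle\bF_s(\bb),\bb_s^\star-\bb_s\rangle+o(\delta)$, which forces $\langle\bF_s(\bb),\bb_s-\bb^\star_s\rangle\ge0$. Subtracting \eqref{eq:vi}, summing over $s$, and applying Lemma~\ref{lem:secant}, we get
\[
0\le\langle\bF(\bb)-\bF(\bb^\star),\,\bb-\bb^\star\rangle=-(\bb-\bb^\star)^\top A\,(\bb-\bb^\star).
\]
Since $A$ is positive definite, $\bb=\bb^\star$.

By symmetry, all firms have the same utility $u^\star$ at $\bb^\star$. From \eqref{eq:total} and $\kappa\eta M_i(mt_i)^{\eta-1}=1+\nu$,
\[
u^\star=\frac1m\sum_i\phi_i(mt_i)=\Bigl(\frac{1+\nu}{\eta}-1\Bigr)\sum_it_i>0 .
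\]

\noindent\textbf{(c)} Let $\bb\in\cB_{\ge0}$. We apply, in order, the power mean inequality with \eqref{eq:total}, the tangent line bound for the concave function $\phi_i$ at $mt_i$, and \eqref{eq:slack} summed over $s$:
\[
W_p(\bb)\le\frac1m\sum_i\phi_i(B_i)\le u^\star+\frac{\nu}{m}\sum_i(B_i-mt_i)\le u^\star=W_p(\bb^\star).
\]
As $\bb^\star\in\cB_{\ge0}\cap\cB^\varepsilon$, it is a maximizer over both sets.
\end{proof}

\begin{corollary}[{\cite[Corollary~1]{MN}}]
In the setting of Theorem~\ref{thm:main}, both games have $\mathrm{PoA}=1$ for every $p\le1$.
\end{corollary}

\begin{remark}[Other rebates]
The rebate in \eqref{eq:utility} is the one used in the proof in \cite{MN}. Our argument needs only that the rebates add up to the charges, that a firm's rebate does not depend on its own spending, and that all rebates are equal at $\bb^\star$. The last condition cannot simply be dropped, since a large constant transfer between two firms would make one utility negative.
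\end{remark}

\section{Conclusion}

Under the Power RCSF and the charge of Mandal and Nath, each firm's marginal utility is a multiple of the planner's plus a pull toward average spending. With equal budgets, this one identity makes the optimum an equilibrium and excludes all other pure equilibria. With a floor below $\bar\varepsilon$, it also makes every projected gradient step of size at most $1/L$ contract the distance to the optimum. The argument is specific to this setting and does not replace the general convergence criterion of \cite[Theorem~2]{MN}. In particular, it relies on the symmetry of $\bb^\star$, and so it leaves open the question about unequal budgets raised in \cite{MN}.

\appendix
\section{Appendix to Sections~\ref{sec:candidate} and~\ref{sec:split}}

\subsection{Proof of Lemma~\ref{lem:candidate}: the candidate profile}
\label{app:candidate}

The second term in the definition of $\sigma$ ensures that $\sum_it_i\le C$, so $\bb^\star\in\cB$. By \eqref{eq:tau} and $\theta(\eta-1)=-1$,
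\[
\biggl(\frac{\kappa m^{\eta-2}(m+\eta-1)}{1+\tau}\biggr)^\theta=(\kappa\eta\,m^{\eta-1})^\theta=\frac{(\kappa\eta)^\theta}{m},
\]
so \eqref{eq:epsbar} reads $\bar\varepsilon=\sigma\min_iM_i^\theta=\min_it_i$. Next,
\[
\nu=\kappa\eta M_i\,(m\sigma M_i^\theta)^{\eta-1}-1=\kappa\eta\,(m\sigma)^{\eta-1}-1,
\]
which does not depend on $i$. If $m\sigma=(\kappa\eta)^\theta$, then $\nu=0$ and \eqref{eq:slack} is trivial. Otherwise $m\sigma<(\kappa\eta)^\theta$, so $\nu>0$ and $\sum_it_i=C\ge\sum_ib_{s,i}$, which gives \eqref{eq:slack}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:secant}: the secant matrix}
\label{app:secant}

Fix a consumer $i$. Since $\phi_i''=-\eta w_i$, there is a point $\xi_i$ in the closed interval between $B_i$ and $mt_i$ with $\phi_i'(B_i)-\phi_i'(mt_i)=-\eta\,w_i(\xi_i)(B_i-mt_i)$. By \eqref{eq:split} and \eqref{eq:tau},
\[
F_{s,i}(\bb)-F_{s,i}(\bb^\star)=-(m+\eta-1)\,w_i(\xi_i)\Bigl(\frac{B_i}m-t_i\Bigr)-w_i(B_i)\Bigl(b_{s,i}-\frac{B_i}m\Bigr).
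\]
Let $P=\frac1m\mathbf 1\mathbf 1^\top$ be the orthogonal projection of $\mathbb R^m$ onto the constant vectors, and let $\mathbf z=(b_{s,i}-t_i)_s$. Then $(P\mathbf z)_s=B_i/m-t_i$ and $((I-P)\mathbf z)_s=b_{s,i}-B_i/m$. So the right side above is $-(A_i\mathbf z)_s$, where
\[
A_i=(m+\eta-1)\,w_i(\xi_i)\,P+w_i(B_i)\,(I-P).
\]
Let $A$ act as $A_i$ on the coordinates belonging to consumer $i$. It is symmetric, and its eigenvalues are the positive numbers $(m+\eta-1)w_i(\xi_i)$ and $w_i(B_i)$. If $\bb,\bb^\star\in\cB^\varepsilon$, then $B_i$, $mt_i$, and hence $\xi_i$ lie in $[m\varepsilon,mC]$. Since $w_i$ is decreasing and $1<m+\eta-1<m$, all the eigenvalues lie in $[\lambda,L]$. \hfill$\square$

\end{document}
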